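\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\up}[1]{\langle #1\rangle}

\title{Exact Conditions for Clustering to Preserve\\ Identifiability in Causal Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging a group of variables into one vertex makes a causal diagram smaller, but it can turn an identifiable causal effect into a non-identifiable one. The known guarantees against this, for transit clusters and for coherent clusters, are sufficient conditions. We give conditions that are both necessary and sufficient. Fix the edges at a vertex set and the way in which the set and its neighbors divide into c-components. We prove that clustering the set preserves the identifiability of all effects among the other variables, whatever the rest of the diagram is, exactly when the set is what we call a carrier cluster. A stricter variant is exact for identification from arbitrary collections of experiments outside the cluster. The stricter variant can be recognized in polynomial time, whereas recognizing carrier clusters is fixed-parameter tractable and coNP-complete. For a single fully specified diagram, we show that deciding whether identifiability is preserved is coNP-complete already for a transit cluster with two vertices, and we give an exact test that covers all coherent clusters.
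\end{abstract}

\section{Introduction}\label{sec:intro}

A causal diagram records the assumptions of a study, and complete algorithms decide from it whether a causal effect is identifiable \citep{tian2002,shpitser2006,huang2008}. In applications, one vertex often stands for a whole group of variables \citep{tennant2021}. Such clustering is safe in one direction: if the clustered graph is acyclic, an effect that is identifiable in it is also identifiable in the original graph \citep{anand2023}. The converse can fail. In the diagram $r\to e\to b\to a$ with the bidirected edges $r\bi b$ and $r\bi a$, the effect of $b$ on $a$ is identifiable, but it ceases to be so when $r$ and $e$ are merged \citep{tikka2023}. A negative answer obtained from a clustered graph therefore needs a further justification.

\citet{tikka2023} introduced transit clusters for this purpose. Their identifiability theorem states that nothing is lost when the transit cluster is \emph{plain}, meaning roughly that it is unconfounded with the rest of the graph, or \emph{congested}, meaning roughly that it lies in one c-component. \citet{tabell2026a} relaxed the assumptions on the parents of a transit cluster and allowed several data sources. \citet{nykanen2026} moved to the larger class of \emph{coherent} clusters, in which every observed or unobserved parent of the cluster has a directed path through the cluster to every child. They gave three sufficient conditions, based on c-components, for a coherent cluster to preserve identifiability. \citet{tabell2026b} described a family of coherent clusters that can be listed in polynomial time.

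These results do not say where the limit lies. The question has two readings. We may ask for a guarantee that depends only on the cluster and its surroundings, and so survives changes in distant parts of the diagram. We may also ask about one fully specified diagram. We treat both.

Our first contribution is an exact answer under the first reading, for arbitrary vertex sets (Theorem~\ref{th:main}). We define carrier clusters and prove that they preserve identifiability. For every other cluster we construct a diagram that looks the same around the cluster and in which clustering loses an effect. Hence no condition that uses only this local information can admit more clusters. Carrier clusters need not be coherent. For transit clusters the answer takes a short form, which also shows that the published statement on congested clusters needs an extra hypothesis.

Our second contribution is the corresponding exact answer when the data come from any collection of experiments outside the cluster (Theorem~\ref{th:design}). Although this requirement quantifies over more identification problems, it is the easier one to check. It is decidable in polynomial time, while the observational requirement is coNP-complete.

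Our third contribution concerns the second reading. Deciding whether a given cluster preserves identifiability in a given diagram is coNP-complete, even for the cluster $r\to e$ above (Theorem~\ref{th:fixedhard}). Unless $\mathrm{P}=\mathrm{NP}$, the existing sufficient conditions thus cannot be completed to an efficient criterion. For coherent clusters we give an exact test whose running time is exponential only in the size of one c-component (Theorem~\ref{th:fixed}).

Section~\ref{sec:cluster} defines carrier clusters in graphical terms, and Section~\ref{sec:alg} shows how to recognize them. Section~\ref{sec:causal} contains the two characterizations, and Section~\ref{sec:fixed} treats fully specified diagrams. Section~\ref{sec:ill} gives examples and Section~\ref{sec:disc} closes with a discussion. All proofs are in Appendix~\ref{app:proofs}. The identifiability criterion on which they rely is stated in Appendix~\ref{app:hedges}.

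\section{Clustering Vertices in Mixed Graphs}\label{sec:cluster}

A \emph{causal diagram} $\sG$ has a finite vertex set $V$, directed edges $u\to v$ that form no cycle, and bidirected edges $u\bi v$. A bidirected edge stands for an unobserved variable with two children, and its ends are called \emph{siblings}. We write $\sG[W]$ for the subgraph induced by $W$. A non-empty set $W$ is \emph{c-connected} if any two of its vertices are joined by a path of bidirected edges in $\sG[W]$. The \emph{c-components} of a graph are its maximal c-connected sets. A \emph{sink} of a graph is a vertex without children in that graph. Every vertex has a directed path, possibly of length zero, to a sink.

\begin{definition}[Cluster]
For a non-empty set $T\subseteq V$, let $\sG'$ be the graph obtained by deleting the edges inside $T$ and merging the vertices of $T$ into one vertex $t$. We call $T$ a \emph{cluster} if $\sG'$ has no directed cycle.
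\end{definition}

We attach the following objects to a cluster $T$.
\begin{itemize}
\item $P$, $C$ and $N$ are the sets of vertices outside $T$ that are, respectively, a parent, a child and a sibling of some member of $T$. The \emph{boundary} is $\partial T=P\cup C\cup N$. Acyclicity gives $P\cap C=\emptyset$.
\item $J=P\cap N$ is the set of parents that are also siblings.
\item $M$ is the set of boundary vertices that share a c-component of $\sG$ with a member of $T$. Thus $N\subseteq M$.
\item The \emph{local graph} $\sL$ has the vertex set $T\cup\partial T$ and those edges of $\sG$ that have at least one end in $T$.
\item For a set $O$ disjoint from $T$, the set $\up O$ consists of $O$ and the members of $T$ that have a directed path in $\sL$ to $O\cap C$.
\item The \emph{blocks} of a set $O\subseteq\partial T$ are the c-components of $\sL[\up O]$ that are contained in $T\cup N$. The other c-components are single vertices of $O\setminus N$.
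\end{itemize}

In $\sG'$, the vertex $t$ connects all of its siblings, and it gives each of its parents a child. A carrier is a part of the original graph that does both jobs for a chosen set of boundary vertices.

\begin{definition}[Carrier]\label{def:carrier}
Let $W\subseteq\partial T$ and $R\subseteq T\cup N$. A \emph{carrier of $W$ to $R$} is a set $K$ with $R\cup W\subseteq K\subseteq R\cup W\cup T\cup J$ such that
\begin{enumerate}
\item[(a)] $K\cap(T\cup N)$ is c-connected in $\sL$, and
\item[(b)] every sink of $\sL[K]$ belongs to $R\cup(W\setminus P)$.
\end{enumerate}
The carrier is \emph{strict} if $K\subseteq R\cup W\cup T$.
\end{definition}

\begin{definition}[Carrier cluster]\label{def:cc}
A cluster $T$ is a \emph{carrier cluster} if the following conditions hold.
\begin{enumerate}
\item[(C1)] $\sL$ has a directed path from every $p\in P$ to every $c\in C$.
\item[(C2)] Every $W\subseteq M$ with $|W|\le3$ that meets both $C$ and $N$ has a carrier to $\emptyset$.
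\item[(C3)] For all $c\in C$, $s\in N$ and $w\in M$, the set $\{w\}$ has a carrier to the block of $\{c,s\}\cup J$ that contains $s$.
\item[(C4)] If $J=\emptyset$, then for every $c\in C\setminus N$, every $W\subseteq M\setminus C$ that meets both $N$ and $P$ has a carrier to some block of $\{c\}$.
\item[(C5)] For every $c\in C$ and every $J_0\subsetneq J$, there is $w\in J\setminus J_0$ such that $\{w\}$ has a carrier to some block of $\{c\}\cup J_0$.
\end{enumerate}
\end{definition}

Condition (C1) is the coherence condition of \citet{nykanen2026}, restricted to observed parents. The other conditions concern hedges, the structures that obstruct identification. A hedge through $t$ either passes through $t$ on its way to other vertices (C2), or ends in a set that contains $t$ and one of its siblings (C3), or ends in $t$ alone (C4). A vertex of $J$ forms a hedge with $t$ without any outside edges, and (C5) deals with this case.

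An experiment can disable the vertices of $J$, and different experiments can serve different blocks. This leads to a second class of clusters.

\begin{definition}[Strict carrier cluster]\label{def:scc}
A cluster $T$ is a \emph{strict carrier cluster} if (C1) and the following conditions hold.
\begin{enumerate}
\item[(S2)] Every $W\subseteq M$ with $|W|\le3$ that meets both $C$ and $N$ has a strict carrier to $\emptyset$.
\item[(S3)] For all $c\in C$, $s\in N$ and $w\in M$, the set $\{w\}$ has a strict carrier to the block of $\{c,s\}$ that contains $s$.
\item[(S4)] For every $c\in C\setminus N$ there is a block $R$ of $\{c\}$ such that every inclusion-minimal $W\subseteq M\setminus C$ that meets both $N$ and $P$ has a strict carrier to $R$.
\end{enumerate}
\end{definition}

The minimal sets in (S4) are the singletons $\{w\}$ with $w\in J$ and the pairs $\{s,p\}$ with $s\in N\setminus(P\cup C)$ and $p\in(P\cap M)\setminus N$. In (C4) the block may depend on $W$, whereas in (S4) it may not. The conditions can be limited to small sets $W$, except in (C4), because carriers can be combined.

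\begin{lemma}[Union of carriers]\label{lem:union}
Let $K_i$ be a carrier of $W_i$ to $R$ for $i=1,2$. If $R\ne\emptyset$ or $W_1\cap W_2\cap N\neq\emptyset$, then $K_1\cup K_2$ is a carrier of $W_1\cup W_2$ to $R$, and it is strict if $K_1$ and $K_2$ are. Consequently, the bound $|W|\le3$ may be dropped from \textup{(C2)} and \textup{(S2)}, and $\{w\}$ may be replaced by any non-empty $W\subseteq M$ in \textup{(C3)} and \textup{(S3)}.
\end{lemma}

\section{Recognition Algorithms}\label{sec:alg}

Algorithm~\ref{alg:carrier} searches for a carrier by deleting vertices that cannot belong to one. It adapts the alternation between ancestral sets and c-components that is used in identification algorithms \citep{huang2008} and in the computation of hedge hulls \citep{akbari2022}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Function{FindCarrier}{$W,R$}
\State choose $v_0\in R\cup(W\cap N)$
\State $K\gets R\cup W\cup T\cup J$ \Comment{omit $J$ for a strict carrier}
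\While{some $v\in K$ is a sink of $\sL[K]$ outside $R\cup(W\setminus P)$, or lies in $T\cup N$ but outside the c-component of $v_0$ in $\sL[K]$}
\If{$v\in R\cup W$} \Return ``none'' \EndIf
\State $K\gets K\setminus\{v\}$
\EndWhile
\State \Return $K$
\EndFunction
\end{algorithmic}
\caption{Finding a carrier of $W$ to $R$, where $R\cup(W\cap N)\neq\emptyset$.}\label{alg:carrier}
\end{algorithm}

\begin{lemma}\label{lem:alg}
\textsc{FindCarrier} runs in polynomial time and returns a (strict) carrier of $W$ to $R$ if and only if one exists.
\end{lemma}

Conditions (C4) and (C5) quantify over exponentially many sets. For (C5), a greedy search is enough.

\begin{theorem}\label{th:recognition}
Strict carrier clusters can be recognized in polynomial time. Carrier clusters can be recognized in time $2^{|N\setminus C|}|V|^{O(1)}$, and in polynomial time when $J\neq\emptyset$.
\end{theorem}

For (C4), no such shortcut exists unless $\mathrm{P}=\mathrm{NP}$.

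\begin{theorem}\label{th:localhard}
Deciding whether a cluster is a carrier cluster is coNP-complete, even when $|P|=|C|=1$.
\end{theorem}

\section{Carrier Clusters and Causal Inference}\label{sec:causal}

We now let each vertex $v$ index a random variable $X_v$, with $X_t=X_T$ in the clustered graph. As in \citet{kivva2022}, we consider structural causal models with a positive observational distribution. A \emph{design} is a non-empty family $\sZ$ of vertex sets. For disjoint sets $A\neq\emptyset$ and $B$, the effect $\Pr(x_A\mid\doo(x_B))$ is \emph{identifiable from $\sZ$} in $\sG$ if it is determined, among the models with diagram $\sG$, by the distributions $\Pr(x_{V\setminus Z}\mid\doo(x_Z))$ for all $Z\in\sZ$ and all values $x_Z$ \citep{lee2019,kivva2022}. The design $\{\emptyset\}$ gives ordinary identifiability from observational data.

\begin{definition}[Invariance]
A cluster $T$ is \emph{invariant} in $\sG$ if, for all disjoint $A,B\subseteq V\setminus T$, the effect $\Pr(x_A\mid\doo(x_B))$ is identifiable from $\{\emptyset\}$ in $\sG$ exactly when it is so in $\sG'$. It is \emph{design-invariant} if the same holds for every design consisting of subsets of $V\setminus T$.
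\end{definition}

Invariance is the conclusion of the theorem of \citet{tikka2023}, required for all effects at once. \citet{nykanen2026} call it universal identification invariance. Next we specify what it means for two diagrams to look the same around a cluster.

\begin{definition}[Host]
Let $T$ be a cluster in $\sG$. A \emph{host} is a causal diagram $\sH$ in which $T$ is a cluster with the same local graph $\sL$, and in which two vertices of $T\cup\partial T$ share a c-component exactly when they do in $\sG$.
\end{definition}

The diagram $\sG$ is itself a host, and all hosts have the same set $M$. We can now state the main result.

\begin{theorem}[Characterization of invariance]\label{th:main}
A cluster $T$ in $\sG$ is invariant in every host if and only if it is a carrier cluster. In particular, every carrier cluster in $\sG$ is invariant in $\sG$.
\end{theorem}

The same method settles the case of experiments.

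\begin{theorem}[Characterization of design-invariance]\label{th:design}
A cluster $T$ in $\sG$ is design-invariant in every host if and only if it is a strict carrier cluster.
\end{theorem}

Suppose that a sufficient condition for invariance can be read from the edges at $T$ and from the division of $T\cup\partial T$ into c-components. If it holds in $\sG$, then it holds in every host. By Theorem~\ref{th:main}, it therefore describes a subclass of the carrier clusters. Our conditions only become stronger as $M$ grows, so if nothing is known about confounding outside $T$, they should be checked with $M=\partial T$.

We next specialize the theorems to transit clusters. These are defined in the DAG in which the unobserved variables are drawn as vertices. Members with a parent outside the set are \emph{receivers}, and members with a child outside it are \emph{emitters}. We use three parts of the definition of \citet{tikka2023}: all receivers have the same outside parents, all emitters have the same outside children, and every receiver is an ancestor of an emitter if emitters exist. Plain and congested transit clusters have only observed emitters. In that case, clustering the transit cluster amounts to clustering its observed members.

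\begin{corollary}[Transit clusters]\label{cor:transit}
Let $T$ be the set of observed members of a transit cluster whose emitters are observed. Then invariance in every host and design-invariance in every host are equivalent. They hold if and only if at least one of the following is true:
\begin{enumerate}
\item[(i)] $C\cap M=\emptyset$;
\item[(ii)] $|N|=1$ and $P\cap M=\emptyset$;
\item[(iii)] there is a single receiver, and it belongs to a c-connected set $K\subseteq T$ such that every sink of $\sG[K]$ is an emitter.
\end{enumerate}
\end{corollary}

A plain transit cluster has $N=M=\emptyset$ and satisfies (i). A congested one with $N\neq\emptyset$ satisfies (iii) with $K=T$, provided that every member of $T$ is an ancestor of an emitter. This proviso is absent from the theorem of \citet{tikka2023}, and Section~\ref{sec:congested} shows that it cannot simply be omitted.

\section{Invariance in a Fully Specified Diagram}\label{sec:fixed}

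A cluster that is not a carrier cluster can still be invariant in the diagram at hand. Under (C1), and hence for all coherent clusters, this can be decided by examining a limited family of effects. For a non-empty $O\subseteq V\setminus T$, write
\[
\theta(O)=\Pr\bigl(x_O\mid\doo(x_{V\setminus(T\cup O)})\bigr).
\]
Let $\Delta\cup\{t\}$, with $t\notin\Delta$, be the c-component of $t$ in $\sG'$, and put $d=|\Delta|$. For $c\in C\setminus\Delta$, let $U_c$ be the largest c-connected set $U$ such that $c$ is the only sink of $\sG[U]$. It exists because these sets are closed under union.

\begin{theorem}\label{th:fixed}
Let $T$ satisfy \textup{(C1)}. Then $T$ fails to be invariant in $\sG$ if and only if some effect $\theta(O_0)$ or $\theta(O_0\cup U_c)$, with $O_0\subseteq\Delta$ and $c\in C\setminus\Delta$, is identifiable in $\sG$ but not in $\sG'$. Hence invariance can be decided in time $2^d|V|^{O(1)}$.
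\end{theorem}

The dependence on $d$ is essentially the best possible.

\begin{theorem}\label{th:fixedhard}
Deciding whether $T$ is invariant in $\sG$ is coNP-complete, even when $T$ is a transit cluster with two vertices. Under the exponential time hypothesis, this case cannot be decided in time $2^{o(d)}|V|^{O(1)}$.
\end{theorem}

\section{Illustrations}\label{sec:ill}

The identifiability claims below follow from the criterion in Appendix~\ref{app:hedges}.

\subsection{A congested cluster that is not invariant}\label{sec:congested}

Let $T=\{r,e,z\}$ in the diagram
\[
r\to e\to b\to a,\qquad r\bi a,\qquad r\bi b,\qquad r\bi z\bi e.
\]
Together with the two unobserved parents of $z$, the set $T$ is a transit cluster with receiver $r$ and emitter $e$. It is congested because the whole diagram is one c-component. The effect $\Pr(x_a\mid\doo(x_b))$ is identifiable exactly when $\{a\}$ has no hedge. In $\sG'$, the set $\{t,b,a\}$ is a hedge. In $\sG$, a hedge cannot contain the childless vertex $z$. It then cannot contain $e$, which has no other sibling, nor $r$, which has no other child, nor $b$, which has no other sibling. Thus the effect is identifiable in $\sG$ and is lost in $\sG'$.

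\subsection{A design-invariant cluster that is not coherent}

Let $T=\{r,e_1,e_2\}$ have the local graph
\[
p\to r,\qquad r\to e_i\to c_i,\qquad r\bi e_i\bi c_i\qquad(i=1,2).
\]
The unobserved parent of $e_1$ and $c_1$ has no directed path through $T$ to $c_2$. So $T$ is not coherent, and the results for coherent clusters and transit clusters do not apply.

Condition (C1) holds, and (S4) is vacuous because $C=N$. If $W$ meets $C$, then $W\cup\{r\}\cup\{e_i:c_i\in W\}$ is a strict carrier of $W$ to $\emptyset$. Every block $R$ in (S3) contains $r$, so $R\cup\{p\}$ and $R\cup\{e_j,c_j\}$ are the required strict carriers. Hence $T$ is design-invariant in every diagram in which it is a cluster with this local graph.

\subsection{A cluster that is safe only for observational data}

Let each member of $T=\{v_1,v_2,r\}$ be a parent of $c$, and let the other edges be
\[
v_1\to r,\qquad s_i\to p\to v_i,\qquad v_i\bi s_i\bi r,\qquad s_i\bi p\qquad(i=1,2).
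\]
Here $M=\{p,s_1,s_2\}$, (C1) holds, and (C2) and (C5) are vacuous. In (C3), the block is $R=\{s_i,v_i,r\}$ and $R\cup\{w\}$ is a carrier. In (C4), the set $\{p,s_i\}$ has a carrier to $\{v_i\}$, and $M\cup\{v_1,r\}$ is a carrier of $M$ to $\{r\}$. Thus $T$ is a carrier cluster.

No single block serves both $\{p,s_1\}$ and $\{p,s_2\}$, so (S4) fails. Indeed, $\theta(\{c\})$ is identifiable from the design $\{\{s_1\},\{s_2\}\}$ in $\sG$. It is not identifiable in $\sG'$, where each experiment leaves one of the hedges $\{t,p,s_i\}$ intact.

\section{Discussion}\label{sec:disc}

We have determined which clusters preserve identifiability on the strength of their own edges and the c-components around them. In practice, one can first run the polynomial test for strict carrier clusters, which certifies all effects and all designs outside the cluster at once. If that test fails and only observational data are available, Definition~\ref{def:cc} gives the weakest local guarantee. Beyond that point the rest of the diagram has to be inspected, and Theorems~\ref{th:fixed} and~\ref{th:fixedhard} describe the cost of doing so.

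Our designs measure every variable that is not intervened on. The partially observed and conditional data sources that \citet{tabell2026a} consider for transit clusters are not covered, and neither are effects that involve the clustered variables. We have also studied only how to test a cluster, not how to find one. Candidates can be supplied by the algorithms of \citet{tikka2023} and \citet{tabell2026b}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Carriers and their recognition}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
The c-connected sets $K_i\cap(T\cup N)$ intersect, so their union is c-connected. A sink of $\sL[K_1\cup K_2]$ that lies in $K_i$ is a sink of $\sL[K_i]$. The required inclusions are immediate. For the last assertion, write a set $W$ that contains $c\in C$ and $s\in N$ as the union of the sets $\{c,s,w\}$ with $w\in W$. In (C3) and (S3), write $W$ as the union of its singletons.
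\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Initially, every (strict) carrier is a subset of $K$. While this is so, a vertex $v$ selected in the loop belongs to no such carrier, since it would violate (a) or (b) of Definition~\ref{def:carrier}. Thus the property persists, and the answer ``none'' is correct. If the loop ends, $K$ satisfies the definition. There are at most $|V|$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:recognition}]
Condition (C1) is a reachability test. Each of (C2), (C3), (S2), (S3) and (S4) takes polynomially many calls of \textsc{FindCarrier}.

For (C5), fix $c$ and start from $J_0=\emptyset$. While $J_0\ne J$, look for a vertex $w$ as in (C5) and add it to $J_0$. If none exists, (C5) fails. Otherwise we obtain an ordering $w_1,\dots,w_k$ of $J$. Given any $J_1\subsetneq J$, let $w_i$ be the first vertex outside $J_1$. The set $\{w_i\}$ has a carrier $K$ to a block $R$ of $\{c,w_1,\dots,w_{i-1}\}$. This block lies in a block $R_1$ of $\{c\}\cup J_1$, and $K\cup R_1$ is a carrier of $\{w_i\}$ to $R_1$. So (C5) holds for $c$.

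Condition (C4) is vacuous unless $J=\emptyset$. In that case a vertex of $P$ has neither parents nor siblings in $\sL$, so deleting it from both $W$ and a carrier of $W$ leaves a carrier. It is therefore enough to test the sets $W\supseteq P\cap M$, of which there are at most $2^{|N\setminus C|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:localhard}]
A pair $(c,W)$ certifies that (C4) fails, and the other conditions can be tested in polynomial time. So the problem is in coNP.

We reduce from \textsc{Set Splitting}, which is NP-complete \citep{garey1979}: given a family $\mathcal E$ of non-empty subsets of $\{1,\dots,n\}$, decide whether some set $I$ meets every $E\in\mathcal E$ and contains none of them. After adding three disjoint pairs of new elements to $\mathcal E$, we may assume that every solution has $|I|\geq3$.

The vertices outside $T$ are $p,c,s_1,\dots,s_n$, and the only edge among them is $p\bi s_1$. Every member of $T$ is a parent of $c$. The members of $T$ and their other edges are as follows.
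\begin{itemize}
\item For each pair $i<j$, there is a child $v_{ij}$ of $p$ with the siblings $s_i$ and $s_j$.
\item For each $E\in\mathcal E$, there is a child $a_E$ of $p$ with the siblings $s_i$, $i\notin E$.
\item For each $E=\{i_1,\dots,i_k\}\in\mathcal E$, there is a path $p\to b_{E,i_1}\to\dots\to b_{E,i_k}\to r_E$. The only sibling of $b_{E,i}$ is $s_i$, and $r_E$ is a sibling of every $s_i$.
\end{itemize}
Then $J=\emptyset$ and $M=\{p,s_1,\dots,s_n\}$. Condition (C1) holds, and (C2) and (C5) are vacuous. In (C3), the block $R$ containing $s_i$ contains the pair vertex of $\{i,j\}$ for every $j\ne i$, so $R\cup\{w\}$ is a carrier for every $w\in M$.

The blocks of $\{c\}$ are the singletons of $T$. The sets in (C4) are $W_I=\{p\}\cup\{s_i:i\in I\}$ with $I\neq\emptyset$. In a carrier of $W_I$ to $\{v\}$, all members of $T$ are ancestors of $v$. Hence there is a carrier to $\{v_{ij}\}$ exactly when $I\subseteq\{i,j\}$, to $\{a_E\}$ exactly when $I\cap E=\emptyset$, and to $\{b_{E,i}\}$ only when $I=\{i\}$. A carrier to $\{r_E\}$ must contain the whole path from $p$ to $r_E$, so it exists exactly when $E\subseteq I$. Thus (C4) fails if and only if the instance has a solution.
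\end{proof}

\subsection{Hedges before and after clustering}

We use the terms \emph{hedge} and \emph{resolves} from Appendix~\ref{app:hedges}, and we apply Theorem~\ref{th:criterion} without further mention. For an effect $\Pr(x_A\mid\doo(x_B))$ in a diagram $\sH$, let $D$ be the set of vertices that have a directed path to $A$ containing no vertex of $B$. Let $D'$ be the corresponding set in the clustered graph $\sH'$. The map $\pi$ sends $T$ to $t$ and fixes all other vertices. It maps c-connected sets to c-connected sets.

\begin{lemma}\label{lem:basic}
In any causal diagram $\sH$, let $S$ be a c-component of $\sH[D]$.
\begin{enumerate}
\item[(a)] Every hedge $F$ for $S$ meets $B$, and every vertex of $F\setminus S$ has a child and a sibling in $F$.
\item[(b)] If $F$ is c-connected, $F\not\subseteq D$, and all sinks of $\sH[F]$ lie in $S$, then $F\cup S$ is a hedge for $S$.
\end{enumerate}
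\end{lemma}

\begin{proof}
(a) By the maximality of $S$, some vertex of $F$ is outside $D$. Follow a directed path in $F$ from it to $S$. The last vertex outside $D$ has a child in $D$, so it belongs to $B$. The second claim is immediate from the definition of a hedge.

(b) The graph $\sH[F]$ has a sink, so $F$ meets $S$. Hence $F\cup S$ is c-connected and properly contains $S$. A sink of $\sH[F\cup S]$ outside $S$ would be a sink of $\sH[F]$.
\end{proof}

For observational data, part (a) of the next lemma is due to \citet{anand2023}. We include the short proof for designs.

\begin{lemma}\label{lem:project}
Let $T$ be a cluster in $\sH$ that is disjoint from $A$, from $B$ and from the members of $\sZ$. Put $O=D\setminus T$.
\begin{enumerate}
\item[(a)] If the effect is identifiable from $\sZ$ in $\sH'$, then it is so in $\sH$.
\item[(b)] Assume \textup{(C1)}. Then $D=\up O$. Moreover, $D'=O\cup\{t\}$ if $O$ meets $C$, and $D'=O$ otherwise. A c-component of $\sH'[D']$ that does not contain $t$ is a c-component of $\sH[D]$.
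\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\pi(D)\subseteq D'$. So for each c-component $S$ of $\sH[D]$, the set $\pi(S)$ lies in a c-component $S'$ of $\sH'[D']$. Let $Z\in\sZ$ resolve $S'$. Then $Z\cap S=\emptyset$. Suppose that a hedge $F$ for $S$ misses $Z$. The set $\pi(F)$ is c-connected and meets $B$, and each of its vertices has a directed path within $\pi(F)$ to $S'$. By Lemma~\ref{lem:basic}(b), $\pi(F)\cup S'$ is a hedge for $S'$ that misses $Z$, a contradiction. Hence $Z$ resolves $S$.

(b) By (C1), a segment $p\to t\to c$ of a directed path can be replaced by a directed path through $T$. Hence $D'\setminus\{t\}=O$. On a path to $A$ that starts in $T$ or at $t$ and avoids $B$, the first vertex outside the cluster belongs to $O\cap C$. Since $B\cap T=\emptyset$, this gives the formulas for $D$ and $D'$. Finally, a c-component $S'\not\ni t$ of $\sH'[D']$ lies in a c-component $S$ of $\sH[D]$. As $\pi(S)\subseteq D'$ is c-connected, we have $\pi(S)\subseteq S'$, and so $S=S'$.
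\end{proof}

The next lemma substitutes a carrier for the vertex $t$ in a hedge.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\sH$ be a host, let $F'\ni t$ be a hedge for $S'$ in $\sH'$, and put $W=F'\cap\partial T$. Then $W\subseteq M$ and $W$ meets $N$. If $K$ is a carrier of $W$ to $R$, then $F=(F'\setminus\{t\})\cup K$ is c-connected in $\sH$, and all sinks of $\sH[F]$ lie in $R\cup(S'\setminus\{t\})$.
\end{lemma}

\begin{proof}
The set $F'\setminus\{t\}$ is non-empty, and each of its vertices has a bidirected path within this set to $W\cap N$. This proves the claims on $W$. The set $K\cap(T\cup N)$ is c-connected and contains $W\cap N$, and the rest of $K$ lies in $W\subseteq F'$. So $F$ is c-connected.

Let $v\in F$ lie outside $R\cup S'$. If $v\notin F'$ or $v\in W\cap P$, then $v$ has a child in $K$ by Definition~\ref{def:carrier}(b). Otherwise $v\in F'\setminus P$, so $v$ has a child in $F'$ that is different from $t$. In both cases $v$ is not a sink of $\sH[F]$.
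\end{proof}

\subsection{The two characterizations}

We prove Theorems~\ref{th:main} and~\ref{th:design} together. In the \emph{observational case} we put $Q=J$ and the design is $\{\emptyset\}$. In the \emph{design case} we put $Q=\emptyset$ and read ``carrier'' as ``strict carrier''. In both cases, a carrier of $W$ to $R$ lies in $R\cup W\cup T\cup Q$, and the members of the design miss $T\cup Q$.

\begin{proof}[Proof of sufficiency]
Let $\sH$ be a host. By Lemma~\ref{lem:project}(a), it is enough to take an effect that is not identifiable in $\sH'$ and show that it is not identifiable in $\sH$. Let $S'$ be a c-component of $\sH'[D']$ that no member of $\sZ$ resolves. Put $O=D\setminus T$, so that $D=\up O$.

Suppose first that we are in the observational case, that there is $c\in O\cap C$, and that $J\not\subseteq O$. Condition (C5) with $J_0=J\cap O$ gives $w\in J\setminus O$ and a carrier $K$ of $\{w\}$ to a block $R\subseteq D$. The set $K\subseteq T\cup N$ is c-connected, contains $w\notin D$, and has all its sinks in $R$. By Lemma~\ref{lem:basic}(b), the effect is not identifiable in $\sH$. In both cases we may therefore assume that $Q\subseteq O$ whenever $t\in D'$.

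It now suffices to find a c-component $S$ of $\sH[D]$ such that
\begin{equation}\label{eq:goal}
\begin{gathered}
S\setminus T=S'\setminus\{t\},\quad\text{and for every hedge $F'$ for $S'$,}\\
\text{some hedge for $S$ is contained in $F'\cup T\cup Q$.}
\end{gathered}
\end{equation}
Indeed, each $Z\in\sZ$ either meets $S'$, and then it meets $S$, or misses a hedge for $S'$, and then it misses a hedge for $S$. Below, $W=F'\cap\partial T$. The set $F$ of Lemma~\ref{lem:lift} always meets $B$, because $F'$ does, so $F\not\subseteq D$.

\emph{Case 1: $t\notin S'$.} Take $S=S'$, using Lemma~\ref{lem:project}(b). A hedge $F'$ without $t$ is also a hedge in $\sH$. If $t\in F'$, then $t$ has a child in $F'$, so $W\subseteq M$ meets both $C$ and $N$. By (C2) or (S2) and Lemma~\ref{lem:union}, $W$ has a carrier to $\emptyset$. Lemma~\ref{lem:lift} gives the hedge required in \eqref{eq:goal}.

\emph{Case 2: $\{t\}\subsetneq S'$.} Choose $c\in O\cap C$ and $s\in S'\cap N$. Let $R$ be the block of $\{c,s\}\cup Q$ that contains $s$. Then $R\subseteq D$, and we let $S$ be the c-component of $\sH[D]$ that contains $R$.

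For $w\in S'\cap N$, condition (C3) or (S3) gives a carrier $K$ of $\{w\}$ to $R$. Its vertices outside $T$ and its sinks all lie in $R\cup\{w\}\cup Q\subseteq D$. So $K$ misses $B$ and every vertex of $K$ has a directed path within $K$ to $D$, which gives $K\subseteq D$. As $K\subseteq T\cup N$ is c-connected, $w\in S$. Every vertex of $S'\setminus\{t\}$ has a bidirected path within that set to such a $w$, so $S'\setminus\{t\}\subseteq S$. Conversely, $\pi(S)\subseteq S'$ by the maximality of $S'$. This is the first part of \eqref{eq:goal}.

For any hedge $F'$, Lemma~\ref{lem:union} gives a carrier of $W$ to $R$. By Lemmas~\ref{lem:lift} and~\ref{lem:basic}(b), $F\cup S$ is a hedge for $S$, and it lies in $F'\cup T\cup Q$.

\emph{Case 3: $S'=\{t\}$.} Now $O\cap N=\emptyset$. Hence $Q=\emptyset$, and we can choose $c\in(O\cap C)\setminus N$. All vertices of a hedge $F'$ for $\{t\}$ have a directed path within $F'$ to $t$. So $W$ meets $P$, and it misses $C$ by acyclicity.

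In the observational case $J=Q=\emptyset$, and some hedge $F'$ exists. Condition (C4) gives a carrier of $W$ to a block $R\subseteq D$ of $\{c\}$. By Lemmas~\ref{lem:lift} and~\ref{lem:basic}(b), the c-component of $\sH[D]$ containing $R$ has a hedge. This already proves non-identifiability.

In the design case, take the block $R$ given by (S4), and let $S$ be the c-component of $\sH[D]$ that contains it. Then $\pi(S)\subseteq S'$, so $S\subseteq T$. If a hedge $F'$ contains some $w\in J$, replace it by the hedge $\{t,w\}\subseteq F'$. After this, $W$ is a singleton of $J$ or a union of minimal pairs $\{s,p\}$. So $W$ has a strict carrier to $R$ by (S4) and Lemma~\ref{lem:union}. Lemmas~\ref{lem:lift} and~\ref{lem:basic}(b) now give \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of necessity]
Assume that $T$ is invariant, or design-invariant, in every host. All conditions are vacuous if $C=\emptyset$, so let $C\neq\emptyset$. Whenever a condition fails, we build a graph $\sH$ by adding vertices and edges outside $T$ to $\sL$. We then exhibit an effect that is identifiable in $\sH$ but not in $\sH'$.

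In each construction $\sH'$ is acyclic, and no bidirected path joins two vertices of $T\cup\partial T$ that lie in different c-components of $\sG$. Such a graph can be padded to a host. For each c-component of $\sG$, add a childless vertex and make it a sibling of all members of that c-component in $\partial T$. A bidirected path of $\sG$ between vertices of $T\cup\partial T$ splits into edges of $\sL$ and segments outside $T$ with ends in $\partial T$, so the padded graph has the required c-components. The padding vertices belong neither to $D$, nor to $D'$, nor to any hedge for their c-components. They do not affect identifiability, and we ignore them.

We will also use the following observation:
\begin{itemize}
\item[($*$)] If $F$ is c-connected in $\sH$ and meets $T\cup N$, and no path of added bidirected edges in $\sH[F]$ joins two vertices of $N$, then $F\cap(T\cup N)$ is c-connected in $\sL$.
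\end{itemize}
It holds because all bidirected edges of $\sL$ have both ends in $T\cup N$, and no added edge touches $T$. Note also that the only boundary vertices with both a child and a sibling in $\sL$ are those of $J$.

\emph{Step 1: condition (C1).} Suppose that $p\in P$ has no directed path to $c\in C$ in $\sL$. Add a vertex $b$ with $b\to p$ and $b\bi p$, and consider $\Pr(x_c\mid\doo(x_b))$ with the design $\{\emptyset\}$. In $\sH'$ we have $p\in D'$, and adding $b$ to the c-component of $p$ in $\sH'[D']$ gives a hedge. In $\sH$, a hedge for a c-component of $\sH[D]$ would consist of ancestors of $c$ and contain $b$, which is impossible. Thus (C1) holds.

All later effects have the form $\theta(O)$, taken in $\sH$. For these, $D=\up O$, and $B$ is the set of all vertices outside $T\cup O$.

\emph{Step 2: for all $c\in C$ and $s,w\in N$, the vertices $s$ and $w$ lie in the same block of $O=\{c,s,w\}\cup Q$.} Suppose not. Add a vertex $b$ with $b\bi s$ and $b\to w$. Consider $\theta(O)$ with the single experiment $Z=J\setminus O$, which is empty in the observational case. In $\sH'[D']$, the c-component $S'$ of $t$ contains $s$ and $w$, and $S'\cup\{b\}$ is a hedge that misses $Z$.

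Let $F$ be a hedge for a c-component of $\sH[D]$ that misses $Z$. By Lemma~\ref{lem:basic}(a), $F\cap B=\{b\}$ and $s,w\in F$. Since $b$ has one sibling, $F\setminus\{b\}$ is c-connected. Since $b$ has no parents, every vertex of $F\setminus\{b\}$ has a directed path to $D$ that avoids $B$, so $F\setminus\{b\}\subseteq D$. As $\sH[D]=\sL[D]$, the vertices $s$ and $w$ lie in one block, contrary to our assumption. So there is no such hedge, and the effect is identifiable in $\sH$. This contradiction proves the claim.

In particular, $N$ and hence $M$ lie in one c-component of $\sG$. From now on we may join members of $M$ by bidirected paths.

\emph{Step 3: conditions (C2) and (S2).} Suppose that $W=\{w_1,\dots,w_k\}\subseteq M$ meets $C$, contains $s\in N$, and has no carrier to $\emptyset$. Add vertices $y,m_1,\dots,m_k$ and the edges
\begin{gather*}
y\bi m_1\bi\dots\bi m_k\bi s,\qquad m_i\to w_i\quad(1\le i\le k),\\
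w\to y\quad(w\in W\setminus P),\qquad w\bi s\quad(w\in W\setminus N).
\end{gather*}
No cycle arises, because the $m_i$ have no parents and $y$ has no children. Consider $\theta(\{y\})$ with the single experiment $Z=J\setminus(W\cup Q)$. Here $D=D'=\{y\}$. In $\sH'$, the set $W\cup\{t,y,m_1,\dots,m_k\}$ is a hedge for $\{y\}$ that misses $Z$.

Let $F$ be a hedge for $\{y\}$ in $\sH$ that misses $Z$. It contains $m_1$, the only sibling of $y$, and $w_1$, the only child of $m_1$. Every bidirected path from $y$ to $w_1$ passes through all the $m_i$. So $F$ contains all the $m_i$, and therefore all of $W$. Put $K=F\cap(T\cup\partial T)$. A vertex of $K$ outside $T\cup W$ has a child and a sibling in $\sL$, so it belongs to $J\setminus(Z\cup W)\subseteq Q$. By ($*$), $K\cap(T\cup N)$ is c-connected in $\sL$. A vertex of $K$ outside $W\setminus P$ has no added outgoing edge, so it has a child in $\sL[K]$. Thus $K$ is a carrier of $W$ to $\emptyset$. Hence no such hedge exists, and the effect is identifiable in $\sH$, a contradiction.

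\emph{Step 4: conditions (C3) and (S3).} Let $O=\{c,s\}\cup Q$, let $R$ be its block containing $s$, and suppose that $\{w\}\subseteq M$ has no carrier to $R$. Then $w\notin R$, since otherwise $R$ would be a carrier. We exclude three further possibilities.
\begin{itemize}
\item If $w\in C$, Step 3 gives a carrier $K$ of $\{s,w\}$ to $\emptyset$, and $K\cup R$ is a carrier of $\{w\}$ to $R$.
\item If $w\in Q$, then $w\in R$ by Step 2.
\item If $w\in N\setminus(P\cup C)$, then $\up{O\cup\{w\}}=\up O\cup\{w\}$. By Step 2, $w$ has a sibling in $R$, so $R\cup\{w\}$ is a carrier.
\end{itemize}
Hence $w\in P\setminus O$. Add the edge $w\bi s$ if $w\notin N$, and consider $\theta(O)$. The c-component $S'$ of $t$ in $\sH'[D']$ contains $s$ and has the hedge $S'\cup\{w\}$. In $\sH$, the set $R$ is a c-component of $\sH[D]=\sL[D]$. It has no hedge inside $R\cup T\cup\{w\}$: such a hedge would contain $w$ by Lemma~\ref{lem:basic}(a), and by ($*$) it would be a strict carrier of $\{w\}$ to $R$.

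In the observational case $J\subseteq O$, so $w\notin N$. Let $F$ be a hedge for a c-component $S$ of $\sH[D]$. As in Step 2, $F\cap B=\{w\}$, and $F\setminus\{w\}$ is a c-connected subset of $D$ that contains $S$ and $s$. Then $S=R$ and $F=R\cup\{w\}$, which we have excluded. So the effect is identifiable in $\sH$ but not in $\sH'$.

In the design case, use the experiment $Z_R=\partial T\setminus(R\cup\{w\})$, and $Z_S=\partial T\setminus S$ for each other c-component $S$ of $\sH[D]$. Then $Z_R$ resolves $R$, and $Z_S\supseteq B$ resolves $S$. None of them resolves $S'$: each $Z_S$ contains $s$, and $Z_R$ either meets $S'$ or misses $S'\cup\{w\}$. Again we have a contradiction.

\emph{Step 5: condition (C4), observational case.} Let $J=\emptyset$, and suppose that the condition fails for $c$ and $W$. Write $W\cap N=\{s_1,\dots,s_k\}$ and $W\cap P=\{p_1,\dots,p_l\}$. These two sets partition $W$. Add vertices $m_1,\dots,m_k$, put $m_{k+1}=m_1$, and add the edges
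\[
s_i\bi m_i,\qquad s_i\to m_{i+1},\qquad m_i\to p_l\quad(1\le i\le k),\qquad s_1\bi p_1\bi\dots\bi p_l.
\]
No cycle arises because $W\cap C=\emptyset$. Consider $\theta(\{c\})$. In $\sH'$, the set $W\cup\{t,m_1,\dots,m_k\}$ is a hedge for the c-component $\{t\}$ of $\sH'[D']$.

In $\sH$, the vertex $c$ has no siblings. So a hedge $F$ for a c-component of $\sH[D]$ must be a hedge for a block $R\subseteq T$ of $\{c\}$. Since $F$ meets $B$ and is c-connected, it contains a vertex of $N$. This vertex has a child, so it is some $s_i$. Then $F$ contains $m_{i+1}$, the only child of $s_i$, and also the only sibling of $m_{i+1}$. Continuing cyclically, $F$ contains all the $s_i$ and $m_i$, and hence $p_l$. By c-connectedness it contains all the $p_j$. Boundary vertices outside $W$ lack a child or a sibling and are not in $F$. By ($*$), and because the $s_i$ are the only old vertices with added outgoing edges, $F\cap(T\cup\partial T)$ is a carrier of $W$ to $R$. Hence no hedge exists, and the effect is identifiable in $\sH$, a contradiction.

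\emph{Step 6: condition (C5), observational case.} Let $c\in C$ and $J_0\subsetneq J$. Take $\sH=\sL$ and the effect $\theta(\{c\}\cup J_0)$. Adding a vertex of $J\setminus J_0$ to the c-component of $t$ in $\sH'[D']$ gives a hedge. By invariance, some c-component $R$ of $\sL[D]$ has a hedge $F$. Since $F$ is c-connected and has at least two vertices, $F\subseteq T\cup N$, and so $R$ is a block. By Lemma~\ref{lem:basic}(a), $F\setminus R\subseteq T\cup J$ and $F$ contains some $w\in J\setminus J_0$. Thus $F$ is a carrier of $\{w\}$ to $R$.

\emph{Step 7: condition (S4), design case.} Suppose that it fails for $c\in C\setminus N$. For each block $R$ of $\{c\}$, choose a minimal set $W_R$ that has no strict carrier to $R$. Whenever $W_R$ is a pair $\{s,p\}$, add the edges $s\to p$ and $s\bi p$. No cycle arises because these vertices $s$ have no parents. Consider $\theta(\{c\})$ with the experiments $Z_R=\partial T\setminus(W_R\cup\{c\})$. In $\sH'$, the experiment $Z_R$ misses the hedge $W_R\cup\{t\}$, so none of them resolves $\{t\}$.

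In $\sH$, every $Z_R$ resolves $\{c\}$, which has no siblings. A hedge $F$ for $R$ that misses $Z_R$ lies in $T\cup W_R$ and meets $W_R$. By c-connectedness it contains the vertex of $W_R\cap N$. If $W_R=\{s,p\}$, it also contains $p$, the only available child of $s$. By ($*$), $F$ would be a strict carrier of $W_R$ to $R$. Hence $Z_R$ resolves $R$ for every $R$, and the effect is identifiable in $\sH$. This last contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transit}]
If $C=\emptyset$, then (i) holds and all conditions are vacuous. Let $C\ne\emptyset$. Every receiver has a directed path within $T$ to an emitter, and every emitter is a parent of all of $C$. So (C1) holds. If $N=\emptyset$, then $M=\emptyset$, so (i) and all the remaining conditions hold.

Let $N\neq\emptyset$. Some unobserved vertex then has one child $r$ in $T$ and one child outside. This vertex is not an emitter, so it lies outside the transit cluster and is a parent of every receiver. Hence $r$ is the only receiver. All edges of $\sL$ out of $P$, and all its bidirected edges at $N$, end in $r$. Moreover, $r\in\up{\{c\}}$ for every $c\in C$. In each of (C3), (C4), (C5), (S3) and (S4), take the block $R$ that contains $r$. Then $R\cup W$ is a strict carrier of the relevant set $W$. So only (C2) and (S2) remain.

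Under (i), they are vacuous. Under (ii), $W$ itself is a strict carrier, and under (iii), so is $K\cup W$. Conversely, assume (C2) and suppose that (i) and (ii) fail. Then there is $W\subseteq M$ with $|W|\le3$ that meets $C$ and $N$ and contains either two vertices of $N$ or a vertex of $P$. Any carrier $K_0$ of $W$ to $\emptyset$ contains $r$. The set $K=K_0\cap T$ is c-connected, because $r$ is the only sibling in $\sL$ of each vertex of $N$. Each sink of $\sG[K]$ has a child in $K_0\setminus T$, so it is an emitter. This is (iii). Theorems~\ref{th:main} and~\ref{th:design} now give the claim.
\end{proof}

\subsection{Fully specified diagrams}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
One direction is trivial. For the other, take an effect that is identifiable in $\sG$ but not in $\sG'$, and put $O=D\setminus T$. Let $F'$ be a hedge for a c-component $S'$ of $\sG'[D']$. By Lemma~\ref{lem:project}(b), $F'$ must contain $t$, so $F'\subseteq\Delta\cup\{t\}$.

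Put $O_0=O\cap\Delta$. If $O\cap C\subseteq\Delta$, let $O_1=O_0$. Otherwise choose $c\in(O\cap C)\setminus\Delta$ and let $O_1=O_0\cup U_c$. The set $U_c$ misses $T\cup\Delta$, and $U_c\subseteq D$ by Lemma~\ref{lem:basic}(b). So $O_1\subseteq O$. The sets $O_1$ and $O$ agree on $\Delta$, and one of them meets $C$ exactly when the other does. Hence $S'$ is still a c-component for the effect $\theta(O_1)$ in $\sG'$, and that effect is not identifiable in $\sG'$.

The c-components of $\sG[\up{O_1}]$ are $U_c$, if it is present, and subsets of $T\cup\Delta$. The set $U_c$ has no hedge, by its maximality. A hedge for one of the others lies in $T\cup\Delta$. By Lemma~\ref{lem:basic}(a), it contains a vertex of $\Delta\setminus O_0$, which is outside $D$. By Lemma~\ref{lem:basic}(b), it would extend to a hedge for a c-component of $\sG[D]$, and there is none. So $\theta(O_1)$ is identifiable in $\sG$.

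There are at most $2^d(|C|+1)$ effects to test. The sets $U_c$ and the tests take polynomial time, as explained in Appendix~\ref{app:hedges}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixedhard}]
An effect that is identifiable in only one of the two graphs certifies non-invariance, so the problem is in coNP. We reduce from 3-SAT. Take a formula with $n$ variables and $m\ge1$ clauses, and let $T=\{r,e\}$. The other vertices are $h$, $p$, the clause vertices $q_1,\dots,q_m$, and, for each variable $i$, the literal vertices $\ell_i,\bar\ell_i$ and a vertex $g_i$. The edges are
\begin{gather*}
p\to r\to e\to q_1,\qquad r\bi q_1\bi\dots\bi q_m\bi p\bi h,\\
\ell_i\bi h\bi\bar\ell_i,\qquad e\to g_i\to\ell_i,\qquad r\bi g_i\bi\bar\ell_i\qquad(1\le i\le n),
\end{gather*}
together with a directed edge from each $q_j$ to each literal of clause $j$. Then $T$ is a transit cluster with receiver $r$ and emitter $e$. We have $C=N=\{q_1,g_1,\dots,g_n\}$ and $d=3n+m+2$. We claim that $T$ fails to be invariant exactly when the formula is satisfiable.

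Given a satisfying assignment, let $O$ consist of $h$ and the true literals, and consider $\theta(O)$. Then $D=D'=O$, and this set is c-connected. In $\sG'$, the set $O\cup\{t,p,q_1,\dots,q_m\}$ is a hedge for $O$. A hedge for $O$ in $\sG$ cannot contain $e$, which has no siblings. So it contains neither $r$ nor $p$, and by c-connectedness it contains no $q_j$. It contains no false literal, because literals have no children. It contains no $g_i$, because this would require both $\ell_i$ and $\bar\ell_i$. So there is no hedge in $\sG$, and $T$ is not invariant.

Conversely, take an effect that is identifiable in $\sG$, and let $F'$ be a hedge for a c-component $S$ of $\sG'[D']$. By Lemma~\ref{lem:project}(b), $t\in F'$. If $t\in S$, then $r\in D$, and replacing $t$ by $r$ in $S$ and $F'$ gives a hedge in $\sG$ by Lemma~\ref{lem:basic}(b). Hence $t\in F'\setminus S$, and $S$ is a c-component of $\sG[D]$ that has no hedge in $\sG$. We record three facts.
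\begin{itemize}
\item $S$ misses $C=N$, since a vertex of this set would put $t$ in $S$.
\item Every literal in $F'$ lies in $S$, since literals have no children.
\item $S$ does not contain both $\ell_i$ and $\bar\ell_i$, since then $S\cup\{g_i\}$ would be a hedge in $\sG$.
\end{itemize}
Follow a shortest bidirected path in $F'$ from $t$ to $S$. If its second vertex were $g_i$, then $F'$ would contain both $\bar\ell_i$, the next vertex, and $\ell_i$, the only child of $g_i$. This is impossible. So the path begins with $t,q_1,\dots,q_j$, where $j$ is the largest index for which $q_1,\dots,q_j$ are all outside $S$. Each of these clause vertices has a child in $F'$, which is a literal in $S$. If $j<m$, then $q_{j+1}\in S$, and $S\cup\{q_j\}$ is a hedge in $\sG$. So $j=m$. The literals in $S$ are consistent and meet every clause, and the formula is satisfiable.

Under the exponential time hypothesis, 3-SAT cannot be solved in time $2^{o(n+m)}$ \citep{impagliazzo2001}. Since $d$ and $|V|$ are $O(n+m)$, the lower bound follows.
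\end{proof}

\section{Hedges and General Identifiability}\label{app:hedges}

Hedges were introduced by \citet{shpitser2006}. We use the formulation in terms of vertex sets, as in \citet{akbari2022}.

\begin{definition}[Hedge]
Let $S$ be c-connected in a causal diagram $\sG$. A \emph{hedge} for $S$ is a c-connected set $F\supsetneq S$ such that every sink of $\sG[F]$ lies in $S$. A vertex set $Z$ \emph{resolves} $S$ if $Z\cap S=\emptyset$ and $Z$ meets every hedge for $S$.
\end{definition}

The largest c-connected superset of $S$ that avoids a set $Z$ disjoint from $S$, and has all its sinks in $S$, can be found in polynomial time. One starts from $V\setminus Z$ and alternately keeps the ancestors of $S$ and the c-component containing $S$, until nothing changes. The set $Z$ resolves $S$ exactly when the result is $S$.

The following criterion combines Propositions 3 and 4 and Theorem 1 of \citet{kivva2022} with the completeness of the hedge criterion for a single distribution \citep{shpitser2006,huang2008}.

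\begin{theorem}[Identifiability criterion]\label{th:criterion}
Let $D$ be the set of ancestors of $A$ in $\sG[V\setminus B]$, including $A$. The effect $\Pr(x_A\mid\doo(x_B))$ is identifiable from a design $\sZ$ in $\sG$ if and only if every c-component of $\sG[D]$ is resolved by some member of $\sZ$. In particular, it is identifiable from observational data if and only if no c-component of $\sG[D]$ has a hedge.
\end{theorem}

\end{document}
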